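# Tight Communication Bounds for Federated Matrix Completion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated matrix completion, $p$ clients each hold the ratings of $m$ users on $n$ shared items and jointly fit a model of rank $r$. The method `FedMC-ADMM` of Hytla, Nghia, Phan and Rice seeks a stationary point by exchanging $r\times n$ matrices. We determine how much communication a stronger guarantee costs, for each fixed rank $r\ge2$, a finite rating scale and arbitrary observation patterns. With ridge or $\ell_1$ regularizers of small weight, minimizing the objective within any polynomial factor requires $\tilde\Omega(p\min\{m,n^{r+1}\})$ bits. This holds for all randomized protocols, with any number of rounds and unlimited local computation. Conversely, if every user rates at most $s$ items, one message of $\tilde O(s^3n^{r+1}\varepsilon^{-3})$ bits per client gives a $(1+\varepsilon)$-approximation. For noiseless data the exponent drops by one: when $m\ge n^r$, recovering a uniquely completable matrix costs $\tilde\Theta(pn^r)$ bits. The lower bound persists for bounded, incoherent, well-conditioned matrices and constant root mean square error.

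## 1 Introduction

A recommendation system sees a few ratings from each user and predicts the others from a low-rank model. In the federated version of this task, the users are divided among $p$ clients that communicate through a server. Client $i$ observes the entries of $M_i\in\mathbb R^{m\times n}$ on a private set $\Omega_i$. It keeps a local factor $U_i\in\mathbb R^{m\times r}$, while the item factor $V\in\mathbb R^{r\times n}$ is shared. The training problem is

$$
\min_{\mathbf U,V}\ F(\mathbf U,V):=\frac1p\sum_{i=1}^p\Big[\frac12\|\mathcal P_{\Omega_i}(M_i-U_iV)\|_F^2+\sum_{t,g}\rho\big((U_i)_{tg}\big)\Big]+R(V), \tag{1}
$$

where $\mathcal P_{\Omega_i}$ retains the observed entries and $\rho,R$ are nonnegative regularizers.

Hytla, Nghia, Phan and Rice [12] proposed `FedMC-ADMM` for a class of problems that contains (1). They assume nothing about the observation pattern. Each active client exchanges $O(rn)$ numbers per round, and their analysis gives $O(\epsilon^{-2})$ rounds to an $\epsilon$-stationary point. Their experiments, with ridge and $\ell_1$ regularizers, measure the objective value and the prediction error. Stationarity controls neither quantity. Indeed, for both regularizers the origin is stationary, and finding it takes no communication.

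We ask whether a method with messages of this size can guarantee a good objective value or good predictions in a comparable number of rounds. NP-hardness does not settle the question, since it says nothing about communication. For fully observed matrices, communication linear in $n$ suffices [3].

We show that missing entries put the rank in the exponent. Fix $r\ge2$ and a finite rating scale. Suppose that $m\ge Cn$ and that each user has at most $s\ge r+1$ ratings. Up to polylogarithmic factors, the bounds on the average number of bits per client are as follows.

| Goal | Lower bound, any number of rounds | Upper bound, one round |
|---|---|---|
| Approximate the minimum of (1) | $\min\{ms,n^{r+1}\}$ for any polynomial factor (Theorem 4.5) | $s^3n^{r+1}\varepsilon^{-3}$ for factor $1+\varepsilon$, and $n^{r+1}$ for factor $s^{r+2}$ (Theorem 5.4) |
| Recover a unique rank-$r$ completion | $\min\{ms,n^r\}$ for constant error (Theorem 4.8) | $n^r$ for exact recovery (Theorem 5.5) |

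Here $ms$ is the size of a client's data. Below the thresholds $n^{r+1}$ and $n^r$, no protocol is substantially cheaper in the worst case than uploading every rating. Above them, a method with messages like those of `FedMC-ADMM` needs $\tilde\Omega(n^r)$ rounds for approximate minimization and $\tilde\Omega(n^{r-1})$ rounds for recovery.

The lower bound for minimization assumes regularization weights that are polynomially small relative to the ratings. Our results concern the quality of the output, and they make no claim about the exponent of $\epsilon$ for stationarity.

## 2 Related Work

For fully observed data, Boutsidis, Woodruff and Zhong [3] obtain a constant-factor rank-$r$ approximation with $O(prn)$ words. For randomly sampled entries of an incoherent matrix, Abbasi and Vaswani [1] achieve recovery with per-client communication linear in the size of the shared factor, up to conditioning and logarithmic factors. Theorem 4.8 shows that incoherence and unique completability cannot replace their sampling assumption.

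The closest communication lower bound we know is that of Woodruff and Yasuda [21] for weighted low-rank approximation. In their problem one party holds all the data, both parties know the mask, and the bound measures the length of a description of the solution. Our hard instances have solutions with short descriptions, and the difficulty lies in finding them. Computational hardness of matrix completion is studied in [8, 9, 16]. Gillis and Glineur [8] also observe that the infimum need not be attained, and this phenomenon is what separates our two exponents.

Our reductions start from set disjointness [4, 14]. Letting each constraint exclude one tuple is a standard idea for constraint satisfaction over finite domains; see [5, 6] for its role in sparsification and streaming. Encoding arithmetic by rank conditions is also classical. What we need here are gadgets that keep the rank exactly $r$, use only $O(n)$ items, and tolerate errors when the factors are unbounded.

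Our upper bound for recovery applies the polynomial basis argument of Jansen and Pieterse [13] to determinants, in the spirit of Haviv and Rabinovich [10]. Our upper bound for minimization uses the keep-and-halve framework of Koutis and Xu [11], in the form developed for directed hypergraphs by Oko, Sakaue and Tanigawa [15]. Their analysis exploits the fact that the energy of a hyperarc is determined by one critical pair. The cost of a user is not determined by any one small set of her ratings, and Lemma 5.2 supplies a substitute.

To our knowledge, the results below are the first to identify the communication exponent of matrix completion under arbitrary observation patterns, either with or without noise.

## 3 Notations and Preliminaries

We write $[k]=\{1,\dots,k\}$ and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. The column of $V$ for an item $X$ is $v_X$, and a user's row of $U_i$ is $u$. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line. The same applies to constants in $O(\cdot)$. Ratings belong to a known set $\mathcal A\subset\mathbb R$ of size $q$. An observed zero is a rating like any other.

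**Definition 3.1 (Protocol).** The server has a private channel to each client, and clients reply when contacted. Every party has its own random coins and unlimited computing power. The *cost* of a protocol is the largest total number of bits it exchanges on an admissible input.

**Definition 3.2 (Minimization and recovery).** Let $\varphi(V):=\inf_{\mathbf U}F(\mathbf U,V)$.

(a) In *$(\alpha,\tau)$-minimization*, the server outputs $V$ with $\varphi(V)\le\alpha\inf\varphi+\tau$.

(b) In *$\kappa$-recovery*, the observations are promised to have exactly one completion $M=[M_1;\dots;M_p]$ of rank at most $r$. The clients output matrices $\hat M_i$, of any rank, with $\sum_i\|\hat M_i-M_i\|_F^2\le\kappa^2pmn$.

We will use the following known results.

**Lemma 3.3.**

(a) Suppose that client $i$ holds $S_i\subseteq[K]$. Deciding whether $\bigcap_iS_i=\emptyset$ with error at most $1/3$ costs at least $c_0pK$ bits if $p=2$ or $p\ge C_0\log K$. Here $c_0,C_0>0$ are absolute constants.

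(b) Every vector $\zeta$ in a subspace $\mathcal L\subseteq\mathbb R^k$ is a sum of at most $\dim\mathcal L$ nonzero vectors of $\mathcal L$ of minimal support, whose nonzero coordinates agree in sign with those of $\zeta$.

(c) A family of $k$ real polynomials of degree at most $D\ge1$ in $\nu$ variables has at most $(8eDk)^\nu$ sign vectors in $\{-,0,+\}^k$.

*Proof.* For (a), see [14] and [4, Theorem 1.1]. For (b), see [18, Theorem 1]. Part (c) is Warren's bound with zero signs allowed; see [2, Section 5]. ∎

Put $\bar p:=p$ if $p\ge C_0(r+1)\log n$, and $\bar p:=2$ otherwise. Thus $\bar p\ge cp/\log n$. Our reductions have $K\le n^{r+1}$ and give sets to $\bar p$ clients. Any remaining clients receive the whole universe and are simulated by the server. Disjointness then costs at least $c_0\bar pK$ bits.

## 4 Instance Description and Lower Bound Analysis

Throughout this section we make the following assumption.

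**Assumption 4.1.** We have $r\ge2$, $p\ge2$, $r+1\le s\le n$ and $\{-1,0,1,2\}\subseteq\mathcal A$. Moreover, $n\ge C$ and $m\ge Cn$ for a sufficiently large $C$.

### 4.1 Instance Description

We build two instances, with $d=r+1$ for minimization and $d=r$ for recovery. In each, a public part forces $V$ to select a $d$-tuple of indices. Private *test users* then allow each client to veto tuples.

**Sizes.** Let $N$ be the largest even integer not exceeding $n/(14r)$. Split $[N]$ into $\lceil N/(s-r)\rceil$ *blocks* of size at most $s-r$. Let $N'\le N$ be the largest even integer with $\lceil N/(s-r)\rceil (N')^{d-1}\le m/4$. Since $m\ge Cn$, we have $N'\ge2$. The universe is $\mathcal J:=[N]\times[N']^{d-1}$, and its size satisfies

$$
K:=|\mathcal J|\ge c\min\{ms,n^d\}. \tag{2}
$$

This is clear if $N'=N$. Otherwise it follows from the maximality of $N'$ and the bound $\lceil N/(s-r)\rceil\le CN/s$. Client $i$ holds a set $S_i\subseteq\mathcal J$.

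**Anchors and pins.** There are $r$ *anchor* items $E_1,\dots,E_r$. The $h$-th *frame user* rates $E_h$ with $1$ and the other anchors with $0$. To *pin* coordinate $h$ of a user to $a$, we let her rate $E_h$ with $a$. To pin coordinate $h$ of an item to $a$, we add a copy of the $h$-th frame user who also rates that item with $a$.

When we say that a user or item *has the form* $e_g+xe_h$, or a similar expression, we mean that the coordinates carrying a variable are free and all others are pinned to the displayed values.

**Selectors.** A *selector* of type $(g,h)$, with $g\ne h$, and of even length $L\le N$ consists of:

- items $X_1,\dots,X_L$ of the form $e_g+x_je_h$;
- items $B_0,\dots,B_L$ of the form $e_g+b_je_h$, where in addition $b_0$ is pinned to $1$ and $b_L$ to $2$;
- for each $j\in[L]$, a *link user* of the form $ye_g+ze_h$ who rates $(B_{j-1},X_j,B_j)$ with $(-1,0,1)$.

When the anchors are $e_1,\dots,e_r$, every probability vector $\pi\in\mathbb R^L$ gives an exact fit of the selector through

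$$
x_j=\tfrac12(-1)^j\pi_j,\qquad b_j=(-1)^j(1+\pi_1+\dots+\pi_j). \tag{3}
$$

Indeed, $b_{j-1}+b_j=2x_j$ and $|b_j-b_{j-1}|\ge2$. Link user $j$ can therefore take $z=2/(b_j-b_{j-1})$ and $y=-zx_j$, both of which lie in $[-1,1]$.

In both instances, selector $g\in[r]$ has type $(g,g+1)$, with the coordinate $r+1$ read as $1$. Superscripts indicate the selector.

**Instance I ($d=r+1$).** Selectors $1,\dots,r$ have length $N'$. An extra selector $0$ has type $(2,1)$ and length $N$. We add two further families.

- For $j\in[N]$, there is an item $Y_j$ of the form $ye_1$, and a user of the form $ze_1$ who rates $(X^0_j,Y_j)$ with $(1,1)$.
- For $j\in[N']$, there is an item $Z_j$ of the form $ze_r$, and a user of the form $e_1+ye_r$ who rates $(X^r_j,Z_j)$ with $(0,-1)$.

Client $i$ has one test user for each block and each $(j_1,\dots,j_r)\in[N']^r$. She rates $X^1_{j_1},\dots,X^{r-1}_{j_{r-1}}$ with $0$ and $Z_{j_r}$ with $1$. She also rates $Y_{j_0}$ with $0$ for every $j_0$ in the block such that $(j_0,\dots,j_r)\notin S_i$.

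**Instance II ($d=r$).** Selector $1$ has length $N$, and selectors $2,\dots,r$ have length $N'$. Client $i$ has one test user for each block and each $(j_2,\dots,j_r)\in[N']^{r-1}$. She rates $E_1$ with $1$ and $X^2_{j_2},\dots,X^r_{j_r}$ with $0$. She also rates $X^1_{j_1}$ with $1$ for every $j_1$ in the block such that $(j_1,\dots,j_r)\notin S_i$.

**Padding.** So far there are at most $7rN\le n/2$ items. We reach exactly $n$ by adding fully pinned items of the forms $e_1,\dots,e_r$, at least $n/(4r)$ of each. Every client receives a copy of all users other than the test users. There are at most $(r+1)n\le m/4$ of these. We reach exactly $m$ users per client by adding at least $m/(4r)$ copies of each frame user. No user has more than $s$ ratings.

### 4.2 Lower Bound Analysis

Call $(\mathbf U,V)$ *$\xi$-accurate* if it fits every observed entry within $\xi$. We take

$$
\xi:=c_1N^{-(r+1)},
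$$

where $c_1>0$ is sufficiently small in terms of $r$. The constants in Lemmas 4.2 and 4.3 do not depend on $c_1$.

In a $\xi$-accurate pair, the rows of the frame users times the anchor matrix $V_E$ give the identity up to entrywise error $\xi$. Hence $V_E$ is invertible. We *normalize* by passing to $(\mathbf UV_E,V_E^{-1}V)$, which changes no residual and gives $v_{E_h}=e_h$.

After normalization, each pinned coordinate of a user is correct within $\xi$. Each pinned coordinate of an item $v$ is then correct within $\xi(1+\|v\|_1)$. Consequently,

$$
\text{an item with free coordinate }x\text{ has its pinned coordinates correct within }O(\xi(1+|x|)), \tag{4}
$$

and a fully pinned item is correct within $O(\xi)$.

The first lemma shows that a selector must select something, even when the fit is inexact.

**Lemma 4.2.** In a normalized $\xi$-accurate pair, every selector satisfies $\max_j|x_j|\ge1/(20N)$.

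*Proof.* Suppose that all $|x_j|<1/(20N)$. We show by induction that

$$
\big||b_j|-1\big|\le\frac{j+1}{5N}.
$$

For $j=L$ this contradicts $b_L=2+O(\xi)$.

The case $j=0$ follows from $b_0=1+O(\xi)$. Assume the claim for $j-1$, so that $|x_j-b_{j-1}|\in[1/2,3/2]$. By (4), the ratings of $B_{j-1}$ and $X_j$ by link user $j$ give

$$
y+zb_{j-1}=-1+O(\xi(1+|y|)),\qquad y+zx_j=O(\xi(1+|y|)).
$$

Subtracting yields $z(x_j-b_{j-1})=1+O(\xi(1+|y|))$. Substituting into the second relation gives $|y|\le1$, and hence $1/2\le|z|\le3$.

The rating of $B_j$ now gives $y+zb_j=1+O(\xi(1+|b_j|))$. Therefore

$$
z(b_{j-1}+b_j-2x_j)=O(\xi(1+|b_j|)).
$$

It follows that $|b_j|\le2$, and then that $|b_{j-1}+b_j|\le2|x_j|+O(\xi)\le1/(5N)$. This proves the claim for $j$. ∎

The next lemma extracts a common element of the sets from the shared factor alone.

**Lemma 4.3.** Let $(\mathbf U,V)$ be a normalized $\xi$-accurate pair for Instance I. For $g=0,\dots,r$, let $j_g$ maximize $|x^g_j|$. Then $J=(j_0,\dots,j_r)$ lies in $\bigcap_iS_i$.

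*Proof.* Write $x^g:=x^g_{j_g}$. By Lemma 4.2,

$$
1+|x^g|\le21N|x^g|. \tag{5}
$$

**Step 1: $Y_{j_0}$ is not too small.** Let $u$, with free coordinate $z$, be the user who rates $(X^0_{j_0},Y_{j_0})$. By (4), the first of these ratings gives $zx^0=1+O(\xi(1+|x^0|))$. Thus $\|u\|\le CN$ by (5). The second gives $\langle u,v_{Y_{j_0}}\rangle\ge1/2$, so $\|v_{Y_{j_0}}\|\ge c/N$. By (4), the free coordinate $y_0$ of $Y_{j_0}$ satisfies $|y_0|\ge c/N$.

**Step 2: $Z_{j_r}$ is not too large.** Consider the user who rates $(X^r_{j_r},Z_{j_r})$, and let $y$ be her free coordinate. Let $v_r$ be coordinate $r$ of $X^r_{j_r}$. Her rating of this item gives

$$
|yv_r|\ge|x^r|-O(\xi(1+|x^r|))\ge|x^r|/2.
$$

Also $|v_r|\le2(1+|x^r|)\le42N|x^r|$. Hence $|y|\ge1/(84N)$.

Let $z$ be the free coordinate of $Z_{j_r}$. Her rating of $Z_{j_r}$ gives $|yz|\le1+O(\xi(1+|z|))$. Thus $|z|\le CN$ and $\|v_{Z_{j_r}}\|\le CN$.

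**Step 3: no client vetoes $J$.** Suppose that $J\notin S_i$. Then some test user $u$ of client $i$ rates $Y_{j_0},X^1_{j_1},\dots,X^{r-1}_{j_{r-1}}$ with $0$ and $Z_{j_r}$ with $1$. Put $\omega:=\xi(1+\|u\|)$. By (4), her zero ratings give

$$
|y_0u_1|\le C(1+|y_0|)\,\omega,\qquad |x^gu_{g+1}|\le|u_g|+C(1+|x^g|)\,\omega\quad(1\le g<r).
$$

Step 1 and (5) imply $|u_1|\le CN\omega$ and $|u_{g+1}|\le CN(|u_g|+\omega)$. Hence $\|u\|\le CN^r\xi(1+\|u\|)$, which gives $\|u\|\le CN^r\xi$. By Step 2,

$$
\tfrac12\le\langle u,v_{Z_{j_r}}\rangle\le CN^{r+1}\xi=Cc_1.
$$

This is false for sufficiently small $c_1$. ∎

Conversely, a common element yields a nearly exact fit.

**Lemma 4.4.** Suppose that $\bigcap_iS_i\ne\emptyset$ in Instance I, and let $0<\eta\le1/(2N)$. There is a pair $(\mathbf U,V)$ with entries of magnitude at most $2/\eta$ for which each client's sum of squared residuals is at most $K\eta^2$.

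*Proof.* Fix $J^*\in\bigcap_iS_i$. Take $v_{E_h}=e_h$ and give all pinned coordinates their prescribed values. In selector $g$, use (3) with $\pi_j=\eta$ for $j\ne j^*_g$ and the remaining mass on $j^*_g$. Then all $|x^g_j|$ lie in $[\eta/2,1/2]$.

Set $v_{Y_j}=x^0_je_1$ and $v_{Z_j}=e_r/x^r_j$. The users introduced with these items are fitted exactly by $e_1/x^0_j$ and $e_1-x^r_je_r$, respectively.

For a test user, take $u_r=x^r_{j_r}$ and $u_g=-x^g_{j_g}u_{g+1}$ for $g<r$. Only her ratings of the items $Y_{j_0}$ have nonzero residuals, and these have magnitude $\prod_{g=0}^r|x^g_{j_g}|$. Such a rating is present only if $(j_0,\dots,j_r)\ne J^*$, in which case the product is at most $\eta$. Each client has at most $K$ such ratings. ∎

We can now prove the main lower bound.

**Theorem 4.5 (Lower bound for minimization).** Let Assumption 4.1 hold, let $\alpha\ge1$, and put $\lambda:=(\alpha p)^{-2}m^{-6r-7}$. Suppose that $0<\tau\le\lambda$ and

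$$
0\le\rho(x)\le\lambda(1+x^2),\qquad 0\le R(V)\le\lambda(rn+\|V\|_F^2).
$$

Then every protocol that solves $(\alpha,\tau)$-minimization with probability at least $1/2$ has cost at least

$$
c\,\bar p\,\min\{ms,n^{r+1}\}.
$$

In particular, this holds without regularization, and for ridge or $\ell_1$ regularizers of weight at most $\lambda$.

*Proof.* Let the protocol have cost $\Gamma$. Given their sets, the clients build Instance I and run the protocol. The server normalizes its output $V$ and computes the tuple $J$ of Lemma 4.3. It then asks the clients whether they hold $J$, using $O(\bar p\log K)$ bits. It reports an intersection exactly when $V_E$ is invertible and all clients say yes. Such a report is always correct.

Suppose that the sets intersect. Lemma 4.4 with $\eta=\lambda^{1/4}$ gives

$$
\inf\varphi\le K\eta^2+\lambda r(m+n)(1+4\eta^{-2})\le Cm^{r+1}\sqrt\lambda.
$$

Since $N\le m$ and $m$ is large, a successful output satisfies

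$$
\varphi(V)\le\alpha\inf\varphi+\tau\le\frac{C}{p}\,m^{-2r-5/2}<\frac{\xi^2}{2p}.
$$

The regularizers are nonnegative, so some $\mathbf U$ makes $(\mathbf U,V)$ $\xi$-accurate. By Lemma 4.3, the server finds a common element.

Two independent runs therefore decide disjointness with error at most $1/4$. Lemma 3.3(a) gives $2\Gamma+O(\bar p\log K)\ge c_0\bar pK$, and (2) finishes the proof. ∎

**Remark 4.6 (Size of the weights).** Multiplying the ratings by $H$ and both factors by $\sqrt H$ is equivalent, up to a common factor in $F$, to dividing ridge weights by $H$ and $\ell_1$ weights by $H^{3/2}$. Hence Theorem 4.5 also holds for any fixed weights and the ratings $\{-H,0,H,2H\}$, with $H$ polynomial in $\alpha pm$.

We turn to recovery, starting with the structure of Instance II.

**Lemma 4.7.** Suppose that $\bigcap_iS_i=\{J^*\}$. Then Instance II has exactly one completion $M$ of rank at most $r$. In this completion, selector $g$ is given by (3) with all mass on $j^*_g$. Moreover,

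$$
\max_{t,j}|M_{tj}|\le3,\qquad \sigma_r(M)\ge\frac{\sqrt{pmn}}{4r}. \tag{6}
$$

*Proof.* Factor any completion of rank at most $r$ and normalize. All pins then hold exactly. The ratings of each link user force $z\ne0$ and $b_{j-1}+b_j=2x_j$. Summing with alternating signs gives

$$
2\sum_j(-1)^jx_j=b_L-b_0=1. \tag{7}
$$

In particular, no vector $x^g$ is zero.

A test user satisfies $u_1=1$ and $u_g=-x^g_{j_g}u_{g+1}$ for $g=2,\dots,r$, where $u_{r+1}=u_1$. These equations determine $u$. A rating $1$ of $X^1_{j_1}$ is then fitted if and only if $x^1_{j_1}u_2=0$, that is,

$$
x^1_{j_1}x^2_{j_2}\cdots x^r_{j_r}=0.
$$

Thus all test users can be fitted exactly when the product of the supports of $x^1,\dots,x^r$ lies in $\bigcap_iS_i$. Together with (7), this determines every $x^g$, and hence every item and every user. The resulting factors fit all observations, so the completion exists and is unique.

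In these factors $\|u\|_\infty\le1$ and $\|v\|_1\le3$, which bounds the entries of $M$. The padding gives $\mathbf U^\top\mathbf U\succeq\frac{pm}{4r}I$ and $VV^\top\succeq\frac n{4r}I$, which bounds $\sigma_r(M)$. ∎

By (6), the condition number and the coherence of $M$ are bounded in terms of $r$ alone.

**Theorem 4.8 (Lower bound for recovery).** There is $\kappa>0$, depending only on $r$, such that the following holds under Assumption 4.1. Every protocol that solves $\kappa$-recovery with probability at least $1/2$ has cost at least

$$
c\,\bar p\,\min\{ms,n^r\},
$$

even if $M$ is promised to satisfy (6).

*Proof.* Let the protocol have cost $\Gamma$, and let $\delta>0$ be a constant chosen below.

**Step 1: a single common element.** Suppose that $\bigcap_iS_i=\{J^*\}$, and run the protocol on Instance II. On the items $B^1_0,\dots,B^1_N$, the true row of the second frame user is $b(j_1^*)$, where

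$$
b(j)_k:=(-1)^k\big(1+\mathbf 1[k\ge j]\big).
$$

These vectors satisfy $\|b(j)-b(j')\|^2=|j-j'|$.

Client $i$ averages its predictions on these items over its padding copies of that user. It sends the index $\hat\jmath_i$ of the nearest vector $b(j)$. By the triangle inequality and convexity,

$$
|\hat\jmath_i-j_1^*|\le\frac{16r}m\|\hat M_i-M_i\|_F^2.
$$

If recovery succeeds, the mean of the $\hat\jmath_i$ is within $16r\kappa^2n$ of $j_1^*$. We choose $\kappa$ small enough in terms of $\delta$ and $r$ that this is at most $\delta N$.

The server thus knows an interval of at most $3\delta N$ indices that contains $j_1^*$. The clients upload the indicator vectors of their sets on the tuples whose first index lies in this interval. This finds $J^*$ with probability at least $1/2$, at cost $\Gamma+3\delta\bar pK+O(\bar p\log K)$. On inputs that violate the promise, we stop the recovery protocol after $\Gamma$ bits. The procedure never reports a false common element.

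**Step 2: arbitrary sets.** We use the isolation method of Valiant and Vazirani [20]. For $l=1,\dots,\lceil\log_2K\rceil+1$, the server draws a set $H_l\subseteq\mathcal J$ that contains each tuple with probability $2^{-l}$, pairwise independently. It describes $H_l$ to each client in $O(\log K)$ bits.

Fix a constant $l_0$. For $l\le l_0$, the parties apply Step 1 to the sets $S_i\cap H_l$. For $l>l_0$, the clients upload their indicator vectors on $H_l$. The expected total cost is at most

$$
W:=l_0(\Gamma+3\delta\bar pK)+2^{-l_0}\bar pK+O(\bar p\log^2K).
$$

If $a:=|\bigcap_iS_i|\ge1$, then $\mu:=a2^{-l}$ lies in $(1/4,1/2]$ for some $l$. The set $H_l$ contains exactly one common element with probability at least $\mu-\mu^2\ge3/16$. A common element is therefore found with probability at least $3/32$.

Repeat this $20$ times, and stop once $120W$ bits have been used. By Markov's inequality, the error is at most $(29/32)^{20}+1/6<1/3$. Lemma 3.3(a) gives $120W\ge c_0\bar pK$. Choosing first $l_0$ large and then $\delta$ small, we obtain $\Gamma\ge c\bar pK$. The claim follows from (2). ∎

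Finally, we express these bounds in the communication model of [12].

**Corollary 4.9 (Round complexity).** Consider a method that runs for $T$ rounds, samples client $i$ with probability $p_i$ in each round, and exchanges $O(rn)$ numbers of $\ell$ bits with each sampled client. Suppose that it solves the problem of Theorem 4.5 (with $d=r+1$) or Theorem 4.8 (with $d=r$) with probability at least $2/3$. Then

$$
T\ge\frac{c\,\bar p}{\ell\sum_ip_i}\,\min\Big\{\frac{ms}n,\ n^{d-1}\Big\}.
$$

*Proof.* The expected communication is at most $CTn\ell\sum_ip_i$. Stopping at six times this amount leaves success probability at least $1/2$, so the theorems apply. ∎

## 5 Algorithm Description and Upper Bound Analysis

We now show that the exponents $r+1$ and $r$ cannot be increased. Assumption 4.1 is not needed in this section. For minimization we allow the following regularizers, which include both choices in the experiments of [12].

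**Assumption 5.1.** There are $\lambda_1,\lambda_2\ge0$ and a closed, possibly unbounded, interval containing $0$ such that $\rho(x)=\lambda_1|x|+\frac{\lambda_2}2x^2$ on the interval and $\rho=+\infty$ outside it. The function $R$ is known to the server, takes values in $[0,+\infty]$, and is finite somewhere.

### 5.1 Algorithm Description

A *symbol* is a pair $(j,a)\in[n]\times\mathcal A$. We identify a user $t$ with her set of at most $s$ symbols. For $\sigma\subseteq t$, define

$$
c_\sigma(V):=\inf_{u\in\mathbb R^r}\ \frac12\sum_{(j,a)\in\sigma}(a-\langle u,v_j\rangle)^2+\sum_{g=1}^r\rho(u_g).
$$

This cost is nondecreasing in $\sigma$, and $c_\emptyset=0$. If $f_i$ is the sum of $c_t$ over the users of client $i$, then $\varphi=\frac1p\sum_if_i+R$.

A *pattern* of $t$ is a nonempty subset of $t$ with at most $r+1$ symbols. There are at most $(qn)^{r+1}$ possible patterns. Given a multiset $\mathcal T$ of users and an integer $k$, call $t\in\mathcal T$ *common* if each of her patterns is contained in at least $k$ users of $\mathcal T$. Otherwise call her *rare*. There are at most $k(qn)^{r+1}$ rare users.

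> **Algorithm 1** (summary of one client)
>
> **Input:** the client's users $\mathcal T_0$, an accuracy $\delta$, and the integer $k$ of Lemma 5.3.
>
> For $l=0,1,\dots$, while $\mathcal T_l\ne\emptyset$:
>
> (a) Add the rare users of $\mathcal T_l$ to the summary, each with weight $2^l$.
>
> (b) Give the common users of $\mathcal T_l$ signs as in Lemma 5.3.
>
> (c) Let $\mathcal T_{l+1}$ be the smaller of the two sign classes.
>
> Send the summary to the server.

### 5.2 Upper Bound Analysis

The key fact is that ratings which lie in no expensive pattern can all be deleted at little loss.

**Lemma 5.2.** Fix $V$, a user $t$ and $\theta\ge0$. Let $A$ be a set of symbols that includes every pattern $\sigma$ of $t$ with $c_\sigma(V)>\theta$. Then

$$
c_{t\cap A}(V)\le c_t(V)\le c_{t\cap A}(V)+s\theta.
$$

*Proof.* The first inequality is monotonicity. For the second, index the symbols of $t$ by their items, and put

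$$
\mathcal L:=\Big\{(z,w)\in\mathbb R^{|t|}\times\mathbb R^r:\ \sum_jz_jv_j=w\Big\},\qquad
D(z,w):=\sum_{(j,a)\in t}\Big(az_j-\frac{z_j^2}2\Big)-\sum_{g=1}^r\rho^*(w_g),
$$

where $\rho^*$ is the convex conjugate of $\rho$. The squared loss is finite everywhere. Fenchel duality [19, Corollary 31.2.1] therefore gives, for every $\sigma\subseteq t$,

$$
c_\sigma(V)=\max\{D(z,w):\ (z,w)\in\mathcal L,\ \operatorname{supp}z\subseteq\sigma\}. \tag{8}
$$

Since $\rho^*(0)=0$, the function $-D$ is a sum of univariate convex functions that vanish at $0$. Any such function $\psi$ satisfies $\psi(x+y)\ge\psi(x)+\psi(y)$ when $xy\ge0$. Hence $D$ is subadditive on vectors whose signs agree coordinatewise.

Let $\zeta$ attain the maximum in (8) for $\sigma=t$. Decompose it by Lemma 3.3(b) into at most $\dim\mathcal L=|t|\le s$ terms. As $\mathcal L$ is the kernel of a matrix with $r$ rows, each term has at most $r+1$ nonzero coordinates. The support of its $z$-part is thus a pattern of $t$.

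Let $\zeta'$ be the sum of the terms whose pattern lies in $A$. By (8), $D(\zeta')\le c_{t\cap A}(V)$. Every other term has a pattern of cost at most $\theta$, so its value under $D$ is at most $\theta$, again by (8). Subadditivity gives the result. ∎

The next lemma produces one choice of signs that works for all $V$.

**Lemma 5.3.** Let $\mathcal T$ have at most $m$ users, let $f:=\sum_{t\in\mathcal T}c_t$, and let $0<\delta<1/3$. For $k=\lceil Cs^2\delta^{-3}\log^3(mqn/\delta)\rceil$ with $C$ sufficiently large, there are signs $\chi_t\in\{\pm1\}$ such that

$$
\Big|\sum_{t\text{ common}}\chi_tc_t(V)\Big|\le3\delta f(V)\qquad\text{for all }V.
$$

*Proof.* **Step 1: choice of signs.** For a set $A$ of symbols and $y>0$, let

$$
Q(A,V,y):=\{t\text{ common}:\ c_{t\cap A}(V)>y\}.
$$

The condition $c_\sigma(V)>y$ is a first-order statement over the reals about the parameters of $\rho$ and the quantities

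$$
y,\qquad\sum_{(j,a)\in\sigma}v_jv_j^\top,\qquad\sum_{(j,a)\in\sigma}av_j,\qquad\sum_{(j,a)\in\sigma}a^2.
$$

The length of this statement depends only on $r$. By Tarski–Seidenberg quantifier elimination [7], its truth is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in these quantities.

For fixed $A$, the set $Q(A,V,y)$ is therefore determined by the signs of $O(m)$ polynomials of degree $O(1)$ in at most $r|A|+1$ variables. By Lemma 3.3(c), all sets $A$ of a given size $h\ge1$ together produce at most

$$
(qn)^h(Cm)^{rh+1}\le e^{\Lambda h}
$$

different sets $Q$, where $\Lambda:=C\log(2mqn)$.

Choose the signs independently and uniformly. By Hoeffding's inequality, a given $Q$ has $|\sum_{t\in Q}\chi_t|>\sqrt{2|Q|(\Lambda+3)h}$ with probability at most $2e^{-(\Lambda+3)h}$. Since $2\sum_{h\ge1}e^{-3h}<1$, some choice of signs satisfies

$$
\Big|\sum_{t\in Q}\chi_t\Big|\le C\sqrt{\Lambda\,|Q|\,|A|}\qquad\text{for every }Q=Q(A,V,y). \tag{9}
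$$

For $A=\emptyset$ this is trivial, because $Q$ is empty.

**Step 2: few symbols matter at each level.** Fix $V$ and omit it from the notation. We may assume $f>0$. For $y>0$, put $\theta:=\delta y/s$. Let $A_y$ be the union of all patterns of common users that have cost greater than $\theta$.

Each symbol of $A_y$ lies in at least $k$ users of $\mathcal T$ whose cost exceeds $\theta$. There are at most $f/\theta$ such users, and each has at most $s$ symbols. Hence

$$
|A_y|\le\frac{s^2f}{k\delta y}. \tag{10}
$$

Let $Q_y:=Q(A_y,V,y)$. Among common users, Lemma 5.2 gives

$$
\{t:c_t>(1+\delta)y\}\subseteq Q_y\subseteq\{t:c_t>y\}. \tag{11}
$$

In particular, $|Q_y|\le f/y$, and $Q_y$ is empty for $y\ge f$.

**Step 3: integration over levels.** The set $Q_y$ is piecewise constant in $y$. Define $\hat c_t:=\int_0^\infty\mathbf 1[t\in Q_y]\,dy$. By (11), $c_t/(1+\delta)\le\hat c_t\le c_t$. Replacing $c_t$ by $\hat c_t$ therefore changes the signed sum by at most $\delta f$.

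Use $|Q_y|\le m$ for $y\le\delta f/m$, and use (9) and (10) for larger $y$. This gives

$$
\Big|\sum_{t\text{ common}}\chi_t\hat c_t\Big|
\le\int_0^f\Big|\sum_{t\in Q_y}\chi_t\Big|\,dy
\le\delta f+Cs\sqrt{\frac\Lambda{k\delta}}\int_{\delta f/m}^f\frac fy\,dy
\le2\delta f,
$$

where the last step follows from the choice of $k$. Adding the two errors proves the lemma. ∎

**Theorem 5.4 (Upper bound for minimization).** Let Assumption 5.1 hold, and let $\tau>0$ and $0<\varepsilon\le1$. There are deterministic protocols with one message from each client that solve

(a) $(1+\varepsilon,\tau)$-minimization, with messages of $Cs^3(qn)^{r+1}\varepsilon^{-3}\log^8(2mqn/\varepsilon)$ bits;

(b) $(s^{r+2},\tau)$-minimization, with messages of $(qn)^{r+1}\lceil\log_2(m+1)\rceil$ bits.

*Proof.* (a) Algorithm 1 stops within $L:=\lfloor\log_2m\rfloor+1$ phases, because $|\mathcal T_{l+1}|\le|\mathcal T_l|/2$. Run it with $\delta=\varepsilon/(18L)$.

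Let $f^{(l)}$ be the weighted cost of the summary before phase $l$, plus $2^l\sum_{t\in\mathcal T_l}c_t$. Then $f^{(0)}=f_i$, and Lemma 5.3 gives

$$
|f^{(l+1)}-f^{(l)}|=2^l\Big|\sum_{t\text{ common in }\mathcal T_l}\chi_tc_t\Big|\le3\delta f^{(l)}.
$$

The cost $\hat f_i$ of the final summary therefore satisfies $|\hat f_i-f_i|\le\varepsilon f_i/3$ at every $V$. The summary has at most $Lk(qn)^{r+1}$ users. Each takes $O(s\log(2qn)+\log L)$ bits including her weight, which gives the stated length.

The server minimizes $\frac1p\sum_i\hat f_i+R$ within an additive error $\tau/2$. Its output satisfies

$$
\varphi(V)\le\frac{(1+\varepsilon/3)\inf\varphi+\tau/2}{1-\varepsilon/3}\le(1+\varepsilon)\inf\varphi+\tau.
$$

(b) For each possible pattern, each client sends the number of its users who contain it. Lemma 5.2 with $A=\emptyset$ gives $c_t\le s\max_\sigma c_\sigma$, where $\sigma$ ranges over the patterns of $t$. There are at most $s^{r+1}$ of these, so

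$$
c_t/s\le\sum_\sigma c_\sigma\le s^{r+1}c_t.
$$

The counts determine the function $\hat\varphi$ obtained from $\varphi$ by replacing each $c_t$ with $\sum_\sigma c_\sigma$. It satisfies $\varphi/s\le\hat\varphi\le s^{r+1}\varphi$. The server minimizes $\hat\varphi$ within an additive error $\tau/s$. ∎

For noiseless data, linear algebra saves one factor of $n$.

**Theorem 5.5 (Upper bound for recovery).** A deterministic protocol solves $0$-recovery with one message from and one message to each client, each of $Cn^r\log(2qn)$ bits.

*Proof.* Say that $V$ *fits* a rating vector $a$ on an item set $S$ if $a$ lies in the row space of the submatrix $V_S$. We summarize a family of users by keeping the following patterns.

- For each item set $S$ with $|S|\le r$, keep a basis of the span of the patterns on $S$, chosen among those patterns.
- To each pattern $a$ on a set $S$ of $r+1$ items, attach the polynomial $\det[a;V_S]$ in the entries of $V$. Keep patterns whose polynomials form a basis of the span of all these polynomials.

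Each such determinant is a linear combination of the $\binom nr$ maximal minors of $V$. Hence the summary has at most $Cn^r$ patterns.

We claim that $V$ fits all users of the family if and only if it fits the summary. The forward direction is clear. Conversely, suppose that $V$ fits the summary. A user is fitted exactly when her ratings are orthogonal to every linear dependency among the columns of her items. By Lemma 3.3(b), it suffices to check dependencies of minimal support $S$, and these have $|S|\le r+1$. Let $a$ be her pattern on $S$.

If $|S|\le r$, then $a$ is a linear combination of kept patterns, so it lies in the row space of $V_S$. If $|S|=r+1$, then minimality gives $\operatorname{rank}V_S=r$. All kept determinants vanish at $V$, so $\det[a;V_S]=0$, and again $a$ lies in the row space. This proves the claim.

Each client sends its summary. The server treats the received patterns as users, summarizes them again, and sends the result to all clients. Each client picks any $V$ that fits this result and any $U_i$ that then fits its own ratings. By the claim, this $V$ fits the users of every client. Thus $U_iV$ is part of a completion of rank at most $r$, and uniqueness gives $U_iV=M_i$. ∎

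## 6 Conclusion

We have determined the communication cost of strengthening the stationarity guarantee of [12] under arbitrary observation patterns. For fixed rank $r\ge2$, a finite rating scale and sufficiently many users, approximate minimization has exponent $r+1$ in the number of items, and recovery has exponent $r$. One round attains each exponent, and no amount of interaction lowers it. Hence no method with $r\times n$ messages of logarithmic precision can offer either guarantee in substantially fewer than $n^r$ or $n^{r-1}$ rounds, respectively.

Up to polylogarithmic factors, the bounds match for every $s\ge r+1$ in the cases of recovery and polynomial-factor minimization. For factor $1+\varepsilon$ with fixed $\varepsilon$, they match when $s$ is polylogarithmic, and we do not know whether the factor $s^3$ can be removed. Our lower bound does not cover constant regularization weights together with ratings of constant size. Finally, the matching protocols are neither computationally efficient nor private; their purpose is to show that the exponents are exact.

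## References

[1] A. A. Abbasi and N. Vaswani. Efficient federated low rank matrix completion. arXiv:2405.06569, 2024.

[2] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, Elsevier, 1995. See also [17].

[3] C. Boutsidis, D. P. Woodruff and P. Zhong. Optimal principal component analysis in distributed and streaming models. STOC, 2016.

[4] M. Braverman, F. Ellen, R. Oshman, T. Pitassi and V. Vaikuntanathan. Tight bounds for set disjointness in the message passing model. arXiv:1305.4696; FOCS, 2013.

[5] J. Brakensiek and V. Guruswami. Redundancy is all you need. STOC, 2025.

[6] J. Brakensiek, A. Putterman, A. Sharma and S. Velusamy. Cores characterize the one-pass streaming complexity of CSPs. arXiv:2610.07455, 2026.

[7] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[8] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32, 2011.

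[9] M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. COLT, 2014.

[10] I. Haviv and D. Rabinovich. Kernelization for orthogonality dimension. IPEC, 2024.

[11] I. Koutis and S. C. Xu. Simple parallel and distributed algorithms for spectral graph sparsification. *ACM Trans. Parallel Comput.* 3, 2016.

[12] P. Hytla, T. T. A. Nghia, D. N. Phan and A. Rice. A linearized alternating direction multiplier method for federated matrix completion problems. arXiv:2503.12733, 2025.

[13] B. M. P. Jansen and A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Trans. Comput. Theory* 11, 2019.

[14] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5, 1992.

[15] K. Oko, S. Sakaue and S. Tanigawa. Nearly tight spectral sparsification of directed hypergraphs by a simple iterative sampling algorithm. arXiv:2204.02537, 2022.

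[16] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica* 16, 1996.

[17] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.

[18] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[20] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.

[21] D. P. Woodruff and T. Yasuda. Reweighted solutions for weighted low rank approximation. arXiv:2406.02431, 2024.
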